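# A Short Convergence Proof for Distributed Riemannian Stochastic Gradient Tracking on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wang and Lei bounded the consensus error and the gradient norm of a stochastic gradient tracking method on the Stiefel manifold with fixed step sizes and variable sample sizes. We give a short, self-contained proof of their theorem. One orthogonal decomposition shows that the agents stay close together and that their disagreement contracts. Descent is measured at the agents' own iterates, so the motion of their mean never has to be estimated. The resulting inequality holds on every sample path. Its expectation implies the original bounds, with their constants, under weaker conditions on the initial point and the step sizes.

## 1. Introduction

Orthogonality constraints appear in distributed principal component analysis, dictionary learning and the training of neural networks. A common model for these tasks is

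$$
\min_{X\in\mathcal M}\ f(X):=\frac1N\sum_{i=1}^N f_i(X),\qquad \mathcal M=\mathrm{St}(n,r):=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}. \tag{1}
$$

There are $N\ge2$ agents on a connected graph. Agent $i$ can sample gradients of its expectation-valued cost $f_i$ and exchange matrices with its neighbors. Zhao, Wang and Lei [1] proposed a gradient tracking method for (1), and this paper reproves their main result, [1, Theorem 1]. Numbered references to [1] follow the arXiv version.

### 1.1. Related Works

The method of [1] combines the Riemannian gradient tracking of Chen, Garcia, Hong and Shahrampour [2] with the variable sample sizes of Lei, Yi, Chen and Hong [3]. Its analysis follows [2] and evaluates $f$ at the induced arithmetic mean of the agents. This mean obeys no simple recursion. Following it requires a perturbation theorem for polar factors and second-order estimates of the averaged consensus step. Contraction comes from a restricted secant inequality of [4], and a further argument about the moving mean keeps the iterates where that inequality applies. The recent analysis of momentum tracking in [5] also follows the mean.

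Two other works simplify parts of this scheme in different settings. Hu and Deng [6] prove contraction briefly from the Lipschitz continuity of the projection. Their neighborhood bounds the *sum* of the squared deviations by a constant, so for large $N$ it does not contain the initial region of [1].

Sahinoglu, Cai and Shahrampour [7] use the potential $\sum_i f(X_i)$, which needs no recursion for a mean. Sun, Daneshmand and Scutari [8] used it earlier in Euclidean space. We use the same potential, and [7] is the closest precedent for our descent step. The results of [7] concern exact gradients, geodesically convex objectives and sufficiently small consensus steps. They also assume that the trajectory stays in a suitable region, which here has to be proved.

### 1.2. Contributions

(1) We obtain both confinement and contraction from one Pythagorean inequality, for every consensus step $\alpha\in(0,1]$ (Lemma 4). Confinement is expressed through the diameter of the configuration, a familiar device in synchronization theory; see [9] for continuous-time Stiefel dynamics. No secant inequality, perturbation theorem or curvature comparison is needed.

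(2) We add up three one-step inequalities to get a bound that holds for arbitrary errors in the bounded gradient estimates (Theorem 1). Probability enters only afterwards, through the variance of a sample mean.

(3) We deduce [1, Theorem 1] over its whole parameter range (Theorem 2), and then the convergence rates. Every lemma that we use is proved below.

Section 2 collects the geometry and Section 3 recalls the method. Section 4 contains the convergence proof, and Section 5 concludes.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{sym}B=(B+B^\top)/2$. A bold letter denotes a stack $\mathbf U=(U_1,\dots,U_N)$ of $n\times r$ matrices, and

$$
\bar U=\frac1N\sum_iU_i,\qquad \|\mathbf U\|_N^2=\frac1N\sum_i\|U_i\|^2 .
$$

A single matrix $C$ is identified with the stack $(C,\dots,C)$. Thus

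$$
\|\mathbf U-C\|_N^2=\|\mathbf U-\bar U\|_N^2+\|\bar U-C\|^2. \tag{2}
$$

## 2. Preliminaries

The facts in this section are known. We include their short proofs.

### 2.1. Riemannian Geometry

At $X\in\mathcal M$, the orthogonal projections onto the normal space and the tangent space $T_X\mathcal M$ are

$$
\mathcal P_X^\perp Z=X\operatorname{sym}(X^\top Z),\qquad \mathcal P_XZ=Z-\mathcal P_X^\perp Z .
$$

The polar retraction of $u\in T_X\mathcal M$ is $\mathcal R_X(u)=(X+u)(I_r+u^\top u)^{-1/2}\in\mathcal M$.

**Lemma 1** (cf. [4, 10]). *For $X,X'\in\mathcal M$, $u\in T_X\mathcal M$ and $u'\in T_{X'}\mathcal M$,*

$$
\mathcal P_X^\perp(X'-X)=-\tfrac12X(X'-X)^\top(X'-X),\qquad \|\mathcal P_X^\perp(X'-X)\|\le\tfrac12\|X'-X\|^2, \tag{3}
$$

$$
\|\mathcal R_X(u)-\mathcal R_{X'}(u')\|\le\|(X+u)-(X'+u')\|. \tag{4}
$$

*Proof.* With $E=X'-X$, the equation $(X+E)^\top(X+E)=I_r$ reads $2\operatorname{sym}(X^\top E)=-E^\top E$. This gives (3).

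Let $Q=\mathcal R_X(u)$ and $Q'=\mathcal R_{X'}(u')$. Then $X+u-Q=QS$, where $S=(I_r+u^\top u)^{1/2}-I_r\succeq0$. Since $QS$ is normal at $Q$, (3) yields

$$
\langle X+u-Q,\,Q-Q'\rangle=\tfrac12\operatorname{tr}\big(S(Q'-Q)^\top(Q'-Q)\big)\ge0 .
$$

Adding the same inequality with the two points exchanged gives $\langle(X+u)-(X'+u'),Q-Q'\rangle\ge\|Q-Q'\|^2$. Now (4) follows from the Cauchy–Schwarz inequality. ∎

### 2.2. Average on the Stiefel Manifold

The induced arithmetic mean $\hat X$ of $\mathbf X\in\mathcal M^N$ is a minimizer of $\|\mathbf X-C\|_N$ over $C\in\mathcal M$ [11]. Its first-order condition, followed by (3) averaged over the agents, gives

$$
\mathcal P_{\hat X}(\bar X-\hat X)=0,\qquad \|\bar X-\hat X\|\le\tfrac12\|\mathbf X-\hat X\|_N^2. \tag{5}
$$

### 2.3. Optimality Condition

A point $X$ is stationary for (1) if $\operatorname{grad}f(X):=\mathcal P_X\nabla f(X)$ vanishes. When every $\nabla f_i$ is $L$-Lipschitz, set

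$$
L_n=\max_i\max_{X\in\mathcal M}\|\nabla f_i(X)\|_2,\qquad L_G=L+2L_n .
$$

**Lemma 2** (cf. [2, Lemma 2.4] and [12]). *For $h\in\{f,f_1,\dots,f_N\}$, $X,X'\in\mathcal M$ and $u\in T_X\mathcal M$,*

$$
\|\operatorname{grad}h(X)-\operatorname{grad}h(X')\|\le L_G\|X-X'\|, \tag{6}
$$

$$
h(X')\le h(X)+\langle\operatorname{grad}h(X),X'-X\rangle+\tfrac{L_G}2\|X'-X\|^2, \tag{7}
$$

$$
h(\mathcal R_X(u))\le h(X)+\langle\operatorname{grad}h(X),u\rangle+\tfrac{L_G}2\|u\|^2. \tag{8}
$$

*Proof.* Put $E=X'-X$. The matrix $(\mathcal P_X-\mathcal P_{X'})Z=E\operatorname{sym}(X^\top Z)+X'\operatorname{sym}(E^\top Z)$ has norm at most $2\|Z\|_2\|E\|$. Taking $Z=\nabla h(X)$ and using the Lipschitz bound on $\nabla h$ proves (6).

For the other claims, start from $h(X')\le h(X)+\langle\nabla h(X),E\rangle+\frac L2\|E\|^2$. Note that $|\langle\nabla h(X),QS\rangle|\le L_n\operatorname{tr}S$ whenever $Q\in\mathcal M$ and $S\succeq0$. For (7), substitute $E=\mathcal P_XE-\frac12XE^\top E$. For (8), take $X'=\mathcal R_X(u)$. Then $\|E\|\le\|u\|$ by (4), and $E=u-X'S$ with $0\preceq S=(I_r+u^\top u)^{1/2}-I_r\preceq\frac12u^\top u$. ∎

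## 3. Distributed Riemannian Stochastic Gradient Tracking Method

### 3.1. Problem Setting

Each agent keeps its own copy $X_i\in\mathcal M$ of the variable. The assumptions are those of [1].

**Assumption 1.** The graph is undirected and connected. Its weight matrix $W$ is symmetric and doubly stochastic, with positive entries exactly on the edges and the diagonal. Hence $\sigma_2:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{n\times r}$.

**Assumption 3.** A gradient sample $G_i(X,\xi_i)$ has mean $\operatorname{grad}f_i(X)$ and variance at most $\sigma^2$.

**Assumption 4.** All samples satisfy $\|G_i(X,\xi_i)\|\le A$.

### 3.2. The Algorithm

Write $(\mathbf W\mathbf U)_i=\sum_j(W^t)_{ij}U_j$ for the result of $t$ communication rounds. Let $F_{i,k}$ be the mean of $N_k$ fresh independent samples $G_i(X_{i,k},\cdot)$, indexed as in [1, Eq. (12)].

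**Algorithm 1** ([1]). Fix $\mathbf X_0\in\mathcal M^N$ and set $\mathbf Y_0=\mathbf F_0$. For $k\ge0$, compute

$$
\mathbf V_k=\alpha(\mathbf W\mathbf X_k-\mathbf X_k)-\beta\mathbf Y_k,\qquad X_{i,k+1}=\mathcal R_{X_{i,k}}\big(\mathcal P_{X_{i,k}}V_{i,k}\big), \tag{9}
$$

$$
\mathbf Y_{k+1}=\mathbf W\mathbf Y_k+\mathbf F_{k+1}-\mathbf F_k. \tag{10}
$$

Since $\mathcal P_XX=0$, (9) is the same update as in [1].

## 4. Main Results

Throughout, Assumptions 1–4 hold and

$$
\sigma_2^t\le\frac1{2\sqrt N},\qquad 0<\alpha\le1,\qquad 0<\beta\le\frac{\alpha}{150\max\{A,L_G\}}. \tag{11}
$$

The initial point will lie in the following region.

**Definition 1.** $\ \mathcal B=\big\{\mathbf X\in\mathcal M^N:\ \|\mathbf X-\hat X\|_N\le\frac1{10},\ \max_{i,j}\|X_i-X_j\|\le\frac13\big\}$.

The quantities to be bounded are

$$
e_k=\|\mathbf X_k-\hat X_k\|_N,\qquad g_k=\operatorname{grad}f(\hat X_k).
$$

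We also use

$$
y_k=\|\mathbf Y_k\|_N,\quad z_k=\|\mathbf Y_k-\bar Y_k\|_N,\quad d_k=\|\mathbf V_k\|_N,\quad \varepsilon_k^2=\frac1N\sum_i\|F_{i,k}-\operatorname{grad}f_i(X_{i,k})\|^2 .
$$

### 4.1. Technical Lemmas

Mixing preserves means, and $\|\mathbf W\mathbf U-\bar U\|_N\le\sigma_2^t\|\mathbf U-\bar U\|_N$. By (2), (11) and $N\ge2$, for every matrix $C$,

$$
\|\mathbf W\mathbf U-\bar U\|_N\le\tfrac1{\sqrt8}\|\mathbf U-C\|_N,\qquad \max_i\|(\mathbf W\mathbf U)_i-\bar U\|\le\tfrac12\|\mathbf U-C\|_N. \tag{12}
$$

The first lemma is the usual estimate for gradient tracking.

**Lemma 3.** *For all $k$, we have $\bar Y_k=\bar F_k$, $\ \max_i\|Y_{i,k}\|\le6A$, and*

$$
z_{k+1}^2\le\tfrac12z_k^2+4\big(L_G^2d_k^2+\varepsilon_k^2+\varepsilon_{k+1}^2\big). \tag{13}
$$

*Proof.* Averaging (10) gives $\bar Y_k=\bar F_k$. Hence

$$
Y_{i,k+1}=\big[(\mathbf W\mathbf Y_k)_i-\bar Y_k\big]+\bar F_k+F_{i,k+1}-F_{i,k}
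$$

has norm at most $\frac12y_k+3A$ by (12). The bound $6A$ follows by induction.

By (4), $\|\mathbf X_{k+1}-\mathbf X_k\|_N\le d_k$. So (2), (12) and (6) give

$$
z_{k+1}\le\|\mathbf Y_{k+1}-\bar Y_k\|_N\le z_k/\sqrt8+L_Gd_k+\varepsilon_k+\varepsilon_{k+1}.
$$

Squaring this sum of four terms proves (13). ∎

The next lemma contains the whole consensus analysis.

**Lemma 4.** *If $\mathbf X_k\in\mathcal B$, then $\mathbf X_{k+1}\in\mathcal B$ and*

$$
e_{k+1}^2\le(1-0.68\alpha)e_k^2+2\beta^2y_k^2/\alpha. \tag{14}
$$

*Proof.* Drop the index $k$. Let $T_i=X_i+\mathcal P_{X_i}((\mathbf W\mathbf X)_i-X_i)$ be the projection of $(\mathbf W\mathbf X)_i$ onto the affine tangent space at $X_i$. Before retraction, agent $i$ moves to

$$
X_i+\mathcal P_{X_i}V_i=(1-\alpha)X_i+\alpha T_i-\beta\mathcal P_{X_i}Y_i. \tag{15}
$$

The last term has norm at most $6A\beta\le\alpha/25$. The decomposition

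$$
T_i-\hat X=\mathcal P^\perp_{X_i}(X_i-\hat X)+\mathcal P_{X_i}\big((\mathbf W\mathbf X)_i-\hat X\big)
$$

is orthogonal, so (3) gives

$$
\|T_i-\hat X\|^2\le\tfrac14\|X_i-\hat X\|^4+\|(\mathbf W\mathbf X)_i-\hat X\|^2. \tag{16}
$$

By (5), $\|\bar X-\hat X\|\le e/20\le1/200$. Since $\|X_i-\bar X\|\le1/3$, it follows that $\|X_i-\hat X\|^2\le0.12$. Take the maximum and the mean of (16) over $i$, using (12) and (2):

$$
\max_i\|T_i-\hat X\|^2\le\tfrac{0.12^2}4+\big(\tfrac1{20}+\tfrac1{200}\big)^2\le0.1^2,
$$

$$
\|\mathbf T-\hat X\|_N^2\le\big(\tfrac{0.12}4+\tfrac18+\tfrac1{400}\big)e^2\le(0.4e)^2 .
$$

Apply (4) and (15) to two agents. The first bound yields

$$
\|X_{i,k+1}-X_{j,k+1}\|\le\tfrac{1-\alpha}3+2\alpha\big(0.1+\tfrac1{25}\big)\le\tfrac13 .
$$

Next apply (4) with $(X',u')=(\hat X,0)$. The second bound and the minimality of $\hat X_{k+1}$ yield

$$
e_{k+1}\le\|\mathbf X_{k+1}-\hat X\|_N\le(1-\alpha)e+\alpha\,(0.4e+\beta y/\alpha).
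$$

The last bracket is at most $0.08$, so $e_{k+1}\le\frac1{10}$ and $\mathbf X_{k+1}\in\mathcal B$. Its square is at most $0.32e^2+2\beta^2y^2/\alpha^2$, so (14) follows from convexity of the square. ∎

### 4.2. Preliminary Descent Result

As in [7, 8], we measure progress by the global cost at the local iterates,

$$
\phi_k=\frac1N\sum_{i=1}^Nf(X_{i,k}).
$$

**Lemma 5.** *For all $k$,*

$$
\|g_k\|^2+y_k^2\le\frac2\beta(\phi_k-\phi_{k+1})+z_k^2+2\varepsilon_k^2+2L_G^2e_k^2+\frac{L_G}\beta\big(2e_kd_k+d_k^2\big). \tag{17}
$$

*Proof.* Apply (8) to $f$ at each agent. The projection in (9) drops out of the inner product, because $\operatorname{grad}f(X_{i,k})$ is tangent at $X_{i,k}$. Using (6) and $\bar V_k=-\beta\bar Y_k$, we obtain

$$
\begin{aligned}
\phi_{k+1}-\phi_k&\le\frac1N\sum_i\langle\operatorname{grad}f(X_{i,k}),V_{i,k}\rangle+\frac{L_G}2d_k^2\\
&\le-\beta\langle g_k,\bar Y_k\rangle+L_Ge_kd_k+\frac{L_G}2d_k^2 .
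\end{aligned}
$$

By (2), $\|\bar Y_k\|^2=y_k^2-z_k^2$, and therefore

$$
2\langle g_k,\bar Y_k\rangle=\|g_k\|^2+y_k^2-z_k^2-\|\bar Y_k-g_k\|^2 .
$$

Finally, $\bar Y_k=\bar F_k$ and (6) give $\|\bar Y_k-g_k\|\le\varepsilon_k+L_Ge_k$. Substitution proves (17). ∎

### 4.3. Main Results

Let $f^*=\min_{\mathcal M}f$ and $\Delta=f(\hat X_0)-f^*$.

**Theorem 1.** *Suppose that Assumptions 1–4 and (11) hold and that $\mathbf X_0\in\mathcal B$. Define*

$$
\Theta_K=\Delta+7L_Ge_0^2+\beta z_0^2+9\beta\sum_{k=0}^K\varepsilon_k^2 .
$$

*Then, on every sample path and for every $K\ge0$,*

$$
\sum_{k=0}^K\|g_k\|^2\le\frac{2\Theta_K}\beta,\qquad \sum_{k=0}^Ke_k^2\le\frac{e_0^2}{0.68\alpha}+\frac{8\beta\,\Theta_K}{\alpha^2}. \tag{18}
$$

*Moreover,*

$$
\mathbb E\Theta_K\le\Delta+7L_Ge_0^2+\beta\,\mathbb Ez_0^2+9\beta\sigma^2\sum_{k=0}^K\frac1{N_k}. \tag{19}
$$

*Proof.* All sums run over $0\le k\le K$. By Lemma 4, every iterate lies in $\mathcal B$. Summing (13) up to $K-1$ and (14) up to $K$ gives

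$$
\sum z_k^2\le2z_0^2+8L_G^2\sum d_k^2+16\sum\varepsilon_k^2, \tag{20}
$$

$$
\sum e_k^2\le\frac{e_0^2}{0.68\alpha}+\frac{3\beta^2}{\alpha^2}\sum y_k^2. \tag{21}
$$

Put $w_k=\alpha e_k^2+\beta^2y_k^2/\alpha$, so that $e_k^2\le w_k/\alpha$. By (12), $\|\mathbf W\mathbf X_k-\mathbf X_k\|_N\le(1+8^{-1/2})e_k\le\sqrt2\,e_k$. Thus $d_k^2\le(\sqrt2\,\alpha e_k+\beta y_k)^2\le3\alpha w_k$, and

$$
2e_kd_k+d_k^2\le7w_k,\qquad L_G^2\big(2e_k^2+8d_k^2\big)\le\frac{26L_G^2}\alpha w_k\le\frac{L_G}\beta w_k .
$$

Now sum (17) and insert (20):

$$
\sum\big(\|g_k\|^2+y_k^2\big)\le\frac2\beta(\phi_0-f^*)+2z_0^2+18\sum\varepsilon_k^2+\frac{8L_G}\beta\sum w_k .
$$

By (7) and (5), $\phi_0-f^*\le\Delta+\frac{L_G}2e_0^2$. By (21), $\sum w_k\le\frac32e_0^2+\frac{4\beta^2}\alpha\sum y_k^2$. Since $32\beta L_G/\alpha\le\frac14$, we conclude that

$$
\sum\|g_k\|^2+\frac34\sum y_k^2\le\frac{2\Theta_K}\beta .
$$

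This contains the first bound in (18), and together with (21) it gives the second. Assumption 3 gives $\mathbb E\varepsilon_k^2\le\sigma^2/N_k$, which proves (19). ∎

The convergence proof is now complete. To recover the statement of [1] it remains to compare constants, which we first recall.

Fix $0<\delta_2\le\frac16$ and $0<\delta_1\le\delta_2/(5\sqrt r)$. The initial region of [1] is

$$
\mathcal S=\big\{\mathbf X\in\mathcal M^N:\ \|\mathbf X-\hat X\|_N\le\delta_1,\ \max_i\|X_i-\hat X\|\le\delta_2\big\}.
$$

Let $L_t=1-\lambda_{\min}(W^t)$. The secant constant $\Phi$ of [1] lies in $[1,2]$, and any value in that interval is allowed here. Set

$$
\rho_t=\sqrt{1-\alpha L_t\Phi+\alpha^2L_t^2},\qquad \bar\beta=\frac{\delta_1\min\{1-\rho_t,\ \alpha/5\}}{10A+L_G},
$$

$$
\Gamma_0=\frac2{(1-\rho_t)^2},\quad \Gamma_1=\frac{2Ne_0^2}{1-\rho_t^2},\quad \Gamma_2=\frac2{(1-\sigma_2^t)^2},\quad \Gamma_3=\frac{2\,\mathbb Ez_0^2}{1-\sigma_2^{2t}},
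$$

$$
D_4=\frac{4r\delta_1^2}{\beta^2L_G},\quad D_2=3L_G+2\alpha A+\frac{13L_G\alpha^2\delta_2^2}r+D_4,\quad D_3=\frac{1+4L_G^2\beta^2}{2L_G},
$$

$$
\tilde\Gamma_3=\frac{D_4\Gamma_0\alpha^2\delta_1^2}{25}+\Gamma_1(D_2+D_4)+\frac\beta2\big(\Gamma_3+16\alpha^2L_G^2\Gamma_2\Gamma_1\big),
$$

and abbreviate the noise terms by

$$
\Lambda_K(c)=\sigma^2\sum_{k=0}^K\Big(\frac{2\beta\Gamma_2+D_3+c\beta}{N_k}+\frac{2\beta\Gamma_2}{N_{k+1}}\Big).
$$

**Remark 1.** In [1], $\Gamma_3$ is printed with the normalization $1/n$ and without an expectation. We read $1/n$ as $1/N$, since the formula matches one in [2], where $n$ counts the agents. We take the expectation because $\mathbf Y_0$ is random.

**Theorem 2** ([1, Theorem 1]). *Suppose that Assumptions 1–4 hold, $\mathbf X_0\in\mathcal S$, $\sigma_2^t\le1/(2\sqrt N)$, $0<\alpha\le1$ and $0<\beta\le\bar\beta$. Then*

$$
\min_{0\le k\le K}\mathbb Ee_k^2\le\frac{8\beta\Gamma_0\big(\Delta+\tilde\Gamma_3+\Lambda_K(\frac12)\big)+\Gamma_1}{K+1},
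$$

$$
\min_{0\le k\le K}\mathbb E\|g_k\|^2\le\frac{2L_G^2\beta\Gamma_1+(16+\Gamma_0\alpha^2\delta_1^2)(\Delta+\tilde\Gamma_3)+\Lambda_K(\frac58)}{\beta(K+1)} .
$$

*Proof.* Since $\delta_1\le\frac1{30}$ and $2\delta_2\le\frac13$, we have $\mathcal S\subset\mathcal B$, and $\beta\le\bar\beta$ implies (11). So Theorem 1 applies.

The condition $\bar\beta>0$ forces $\rho_t<1$, and $\Phi\le2$ gives $\rho_t\ge1-\alpha L_t$. Also $L_t\le1+8^{-1/2}<1.36$. Hence $1-\rho_t\le1.36\alpha$ and $1-\rho_t^2\le\min\{1,2.72\alpha\}$. As $N\ge2$,

$$
\Gamma_0\ge\frac1{\alpha^2},\qquad \Gamma_1\ge\max\Big\{4,\frac1{0.68\alpha}\Big\}e_0^2 .
$$

It follows that $\tilde\Gamma_3\ge3L_G\Gamma_1+\frac\beta2\Gamma_3\ge7L_Ge_0^2+\beta\,\mathbb Ez_0^2$. Moreover $D_3\ge1/(2L_G)\ge18\beta$. So (19) gives

$$
\mathbb E\Theta_K\le\Delta+\tilde\Gamma_3+\tfrac12\Lambda_K(c)\qquad\text{for every }c\ge0 .
$$

Take expectations in (18) and bound each minimum by the average. ∎

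**Remark 2.** The statement in [1] places two further restrictions on each of $\alpha$ and $\beta$, and none of them is needed. We use neither the invariance of $\mathcal S$ nor the claim that $\rho_t$ is a contraction factor. Lemma 4 takes the place of both.

The rates of [1, Theorem 2] follow by evaluating one sum.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\min_{0\le k\le K}\mathbb E\big[\|g_k\|^2+e_k^2\big]$ has the following order.*

| Sample size $N_k$ | Bound on $\sum_{k=0}^K1/N_k$ | Order |
|---|---|---|
| $\lceil q^{-k}\rceil$, $0<q<1$ | $1/(1-q)$ | $\mathcal O(1/K)$ |
| $\lceil(k+1)^a\rceil$, $a>1$ | $a/(a-1)$ | $\mathcal O(1/K)$ |
| $k+1$ | $1+\ln(K+1)$ | $\mathcal O(\ln K/K)$ |
| $\lceil(k+1)^a\rceil$, $0<a<1$ | $(K+1)^{1-a}/(1-a)$ | $\mathcal O(K^{-a})$ |
| constant $Q$ | $(K+1)/Q$ | $\mathcal O(1/K+\sigma^2/Q)$ |

*If $\sum_k1/N_k<\infty$, then also $g_k\to0$ and $e_k\to0$ almost surely.*

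*Proof.* The middle column follows by direct summation or comparison with an integral. Insert it in (19), add the expectations of the two bounds in (18), and divide by $K+1$.

If $\sum_k1/N_k<\infty$, monotone convergence gives $\mathbb E\sup_K\Theta_K<\infty$. Both series in (18) then converge almost surely. ∎

## 5. Conclusion

The theorem of Zhao, Wang and Lei follows from three one-step inequalities: (13) for tracking, (14) for consensus and (17) for descent. The nonconvexity of the constraint is handled by the orthogonal decomposition behind (16) and the nonexpansiveness of the polar retraction. The argument relies on that retraction and on the multi-step condition $\sigma_2^t\le1/(2\sqrt N)$, as does [1]. Other retractions and single-step communication are not treated here.

## References

[1] J. Zhao, X. Wang, J. Lei. Distributed Riemannian stochastic gradient tracking algorithm on the Stiefel manifold. arXiv:2405.16900, 2024; *Automatica* 184:112726, 2026.

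[2] S. Chen, A. Garcia, M. Hong, S. Shahrampour. Decentralized Riemannian gradient descent on the Stiefel manifold. *ICML*, PMLR 139:1594–1605, 2021.

[3] J. Lei, P. Yi, J. Chen, Y. Hong. Distributed variable sample-size stochastic optimization with fixed step-sizes. *IEEE Trans. Automat. Control* 67:5630–5637, 2022.

[4] S. Chen, A. Garcia, M. Hong, S. Shahrampour. On the local linear rate of consensus on the Stiefel manifold. *IEEE Trans. Automat. Control* 69:2324–2339, 2024.

[5] J. Chen, T. Zhu, H. Ye, L. Liu, G. Dai, Y. Liu, Y. Jiang, I. W. Tsang. Riemannian momentum tracking: distributed optimization with momentum on compact submanifolds. arXiv:2602.13646, 2026.

[6] J. Hu, K. Deng. Improving the communication in decentralized manifold optimization through single-step consensus and compression. arXiv:2407.08904, 2024.

[7] E. Sahinoglu, Z. Cai, S. Shahrampour. Hybrid Riemannian gradient tracking for decentralized geodesically convex optimization. arXiv:2612.38385, 2026.

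[8] Y. Sun, A. Daneshmand, G. Scutari. Distributed optimization based on gradient-tracking revisited: enhancing convergence rate via surrogation. arXiv:1905.02637, 2019.

[9] S.-Y. Ha, M. Kang, D. Kim. Emergent behaviors of high-dimensional Kuramoto models on Stiefel manifolds. *Automatica* 136, 2022.

[10] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, A. M.-C. So. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. *SIAM J. Optim.* 31, 2021.

[11] A. Sarlette, R. Sepulchre. Consensus optimization on manifolds. *SIAM J. Control Optim.* 48, 2009.

[12] N. Boumal, P.-A. Absil, C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.* 39, 2019.
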